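# Logarithmically Many Server Examples Correct Arbitrary Incomplete Client Participation for Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In server-assisted federated learning (SA-FL), the server keeps an unbiased dataset to make up for clients that never participate. The framework presumes that this dataset can be small. Yet when nothing is assumed about which data are missing, existing guarantees for halfspaces in $\mathbb R^d$ ask for about $d/\epsilon$ server examples, enough to learn without the clients. We show that the dependence on $d$ can be logarithmic, even if an adversary inspects the clients' data and removes 99% of them.

First, for every log-concave feature distribution, unknown to the learner, $O(\log d/\epsilon^3)$ server examples and $d^{O(1/\epsilon^2)}$ client examples give error $\epsilon$. Second, this server sample size is optimal in both $d$ and $\epsilon$. Third, we give a one-round algorithm, CURE, that reaches any fixed accuracy in polynomial time with $O(\log d)$ server examples. It works for every unknown distribution with a bounded Poincaré constant and bounded marginal densities. The key is that the cumulants of any large subsample define a basis-free analogue of the $\ell_1$ ball, which nearly contains every consistent halfspace.

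## 1 Introduction

In federated learning (FL), many clients train one model without handing their data to the server (McMahan et al., 2017). In deployed systems some clients never take part, and their data can differ systematically from the rest. Yang et al. (2024) call this *incomplete client participation*. They model it by a process that keeps an arbitrary fraction $\omega$ of the examples, and prove that it can force an error of order $1-\omega$ however much data the clients hold.

They then study *server-assisted federated learning* (SA-FL), in which the server has an auxiliary sample from the population. They bound the error of empirical risk minimization (ERM) on the pooled data, under a condition relating the pooled and population excess risks.

The case for SA-FL rests on the auxiliary sample being much smaller than what the server would need alone. However, if the missing data are unrestricted, these bounds require about $d/\epsilon$ server examples for halfspaces in $\mathbb R^d$. For worst-case features this is unavoidable. The hard distribution of Ehrenfeucht et al. (1989) puts all its information on a set of mass $O(\epsilon)$, which the participation process can remove. This leaves the case of ordinary features and worst-case participation.

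> **(Q1)** For natural feature distributions, can arbitrarily selected client data substantially reduce the amount of server data needed?

One might expect not. The process can remove every example near the decision boundary, and locating the boundary from the server's data alone takes $\Omega(d/\epsilon)$ examples even for spherical features (Long, 1995). If a reduction is possible, two more questions follow.

> **(Q2)** What is the smallest auxiliary dataset that suffices?

> **(Q3)** Can a federated algorithm obtain the reduction in polynomial time, without knowing the feature distribution?

We answer these questions for halfspaces in the realizable setting, which is the setting of the impossibility theorem of Yang et al.

- For every fixed $\omega$ and every unknown log-concave distribution, $O(\log d/\epsilon^3)$ server examples suffice (Theorem 1).
- On the cube, $\Omega(\log d/\epsilon^3)$ server examples are necessary, for any amount of client data (Theorem 2).
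- The CURE (**cu**mulant-**re**gularized) algorithm uses one round of communication, one convex program and $O(\log d)$ server examples at fixed accuracy (Theorem 3). It replaces log-concavity by a Poincaré inequality and rests on a structure theorem for subsamples (Theorem 4).

We also show that pooled ERM does not obtain this reduction, and that no learner does under bounded label noise.

## 2 Related Work

**1) Incomplete Participation and Domain Adaptation.** Our model is that of Yang et al. (2024). Their $(\alpha,\beta)$-positively-related condition is close to the transfer exponent of Hanneke and Kpotufe (2019), whose minimax rates are essentially the better of the source-only and target-only rates. We make no such assumption. In our regime, each sample alone leaves a constant error, while the two together achieve error $\epsilon$.

**2) Learning with a Few Trusted Examples.** Without trusted data, learners facing replaced examples reach an error proportional to the corruption rate (Awasthi et al., 2017; Klivans et al., 2025). Estimators for truncated data restrict the truncation set (Kontonis et al., 2019). Charikar et al. (2017) introduced semi-verified learning, where a few trusted points select from a list of candidates.

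The closest work is that of Chen, Compton, Kane and Li (2025). They estimate the mean of an identity-covariance Gaussian to any accuracy from additively contaminated data and a dimension-free number of trusted points. They bound the number of separated candidates by Sudakov minoration, and their algorithm searches a low-dimensional subspace found from Hermite tensors. Theorem 1 follows their plan of packing and then selecting, with selection as in Benedek and Itai (1991).

We treat classification under deletions, with an unknown distribution from a nonparametric family. This changes the answer, since Theorem 2 rules out a dimension-free bound. It also requires a different algorithm, since on the cube the candidates lie near no subspace of dimension $o(d)$. We know of no earlier bound sublinear in $d$ for this problem.

**3) Tools.** Theorem 1 uses the Gaussian comparison of Bizeul and Klartag (2025), in the sharp form of Bizeul (2026). Theorem 4 borrows four ideas:

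- iterating a Poincaré inequality on polynomials with centered derivatives (Kothari and Steinhardt, 2017; Li and Liu, 2022);
- bounding random tensor contractions through flattenings (Ma et al., 2016);
- bounding matrix moments one partition at a time (Buchholz, 2001);
- splitting a vector into structured and pseudorandom parts by duality (Gowers, 2010).

The resulting decomposition is a basis-free counterpart of the head–tail decomposition of Boolean halfspaces (Servedio, 2007).

## 3 Server Sample Complexity under Incomplete Client Participation

Let $d\ge2$, and let $\mu$ be a distribution on $\mathbb R^d$ with a density, mean $m_\mu$ and nonsingular covariance $\Sigma$. We write $X=\Sigma^{-1/2}(x-m_\mu)$ for the isotropic version of $x$, which is used only in the analysis. The target $f$ is the sign of a nonconstant affine function, and $P$ is the law of $(x,f(x))$. The generalization error is $\mathcal R(h)=\mu(h\ne f)$.

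The clients jointly hold $S\sim P^N$. The server holds an independent sample $T\sim P^n$.

**Definition 1 (Participation Process).** A process of capacity $\omega\in(0,1)$ returns a subset $\mathcal F(S)\subseteq S$ of size $\omega N$, assumed to be an integer. The subset may depend on $S$, $P$ and private randomness, but not on $T$.

**Definition 2 (Accuracy).** A learner maps $(\mathcal F(S),T)$ to a classifier $\hat h$. It *achieves accuracy* $\epsilon\in(0,1/2)$ on a family of distributions if $\mathbb P[\mathcal R(\hat h)\le\epsilon]\ge19/20$ for every $\mu$ in the family, every target and every process of capacity $\omega$.

### 3.1 An Upper Bound for Log-Concave Features

Both of our learners begin in the same way. Let $Z$ consist of the feature vectors in $\mathcal F(S)$ with the more frequent label, so that $|Z|\ge\omega N/2$. We take this label to be $+1$, negating all labels and the output otherwise.

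Let $\hat m$ and $\hat\Sigma$ be the mean and covariance of the uniform distribution on $Z$, and define
$$
\tilde x=\hat\Sigma^{-1/2}(x-\hat m),\qquad h_v(x)=\operatorname{sign}(1+\langle v,\tilde x\rangle),
$$
$$
K=\{v\in\mathbb R^d:\ 1+\langle v,\tilde x\rangle\ge0\ \text{ for all }x\in Z\}.
$$
Almost surely $\hat m$ lies strictly on the positive side of the target. Hence $f=h_{v^*}$ for some $v^*\in K$. Only one label class is used, so the other may be entirely absent.

**Theorem 1 (Server Sample Bound).** *There is a constant $C_\omega$, polynomial in $1/\omega$, such that a single learner achieves accuracy $\epsilon$ on all log-concave distributions whenever*
$$
n\ge \frac{C_\omega\log d}{\epsilon^3}\qquad\text{and}\qquad N\ge d^{\,C_\omega/\epsilon^2}.
$$

*Proof Sketch.* A separated family in $K$ defines a polyhedron that contains $Z$ and therefore has constant mass. The restriction of $\mu$ to this polyhedron is again log-concave, and under it all the defining linear forms are simultaneously bounded on one side. Gaussian comparison and Sudakov minoration then limit the family to $d^{O(1/\epsilon^2)}$ members. The server runs ERM over a maximal such family. All full proofs are in the appendix. ∎

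**Remark 1.** Suppose instead that the participating clients draw $N'$ independent examples from a fixed $D$, where $P=\omega D+(1-\omega)D'$. By rejection sampling, these form a subset of $\lceil 2N'/\omega\rceil$ examples from $P$, except with probability $e^{-\Omega(N')}$. Our upper bounds therefore cover this model too.

### 3.2 Lower Bounds

For fixed $\omega$, the server sample size in Theorem 1 is optimal up to a constant.

**Theorem 2 (Matching Lower Bound).** *Let $\rho=1-\omega$ and $d^{-1/4}\le\epsilon\le\rho/17$. For every $N$, a learner that achieves accuracy $\epsilon$ on the uniform distribution on $[-1,1]^d$ needs*
$$
n\ge \frac{c\,\rho^2\log d}{\epsilon^3},
$$
*where $c>0$ is universal.*

The next result shows that pooling the two samples is not enough. The reason is that $K$ contains a small ball in all $d$ directions, which leaves room to overfit the server's examples.

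**Proposition 1 (Pooled ERM).** *For every $\omega$ there is $c>0$ with the following property. If $\mu=N(0,I_d)$ and $1\le n\le cd/\log(2N)$, then for some target and process, with probability at least $1/4$, a halfspace with no errors on $\mathcal F(S)\cup T$ has generalization error at least $c$.*

Realizability is also needed when $\mu$ is unknown.

**Proposition 2 (Label Noise).** *Fix $\omega$ and $\eta\in(0,1/2)$, and let each label be flipped independently with a probability $\eta(x)\le\eta$. There is $c>0$ such that, for $d\ge1/c$ and every $N$, achieving accuracy $c$ for all Gaussian $\mu$ and all such noise requires $n\ge cd$.*

## 4 The CURE Algorithm for SA-FL

The learner of Theorem 1 reads the clients' examples and computes a net of a high-dimensional polytope. We now turn to Q3. In CURE, the clients supply a regularizer and the server fits its own examples subject to it.

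Let $\kappa_m$ be the order-$m$ cumulant tensor of $\tilde x$ for $x$ uniform on $Z$, defined by
$$
\log\mathbb E_Z\, e^{\langle\theta,\tilde x\rangle}=\sum_{m\ge1}\frac{\langle\kappa_m,\theta^{\otimes m}\rangle}{m!}.
$$
Let $\kappa_m[v]$ be the $d\times d^{m-2}$ matrix obtained by contracting one index with $v$, and let $M\mapsto\kappa_m^*[M]$ be the adjoint map. For an even $p\ge4$, define
$$
|v|_\kappa=\max_{3\le m\le p}\|\kappa_m[v]\|_{\rm op},\qquad
\mathcal B=\Big\{\sum_{m=3}^p\kappa_m^*[M_m]:\ \sum_{m=3}^p\|M_m\|_*\le1\Big\},
$$
where $\|\cdot\|_*$ is the nuclear norm. The set $\mathcal B$ is compact, convex and symmetric, and $\max_{u\in\mathcal B}\langle u,v\rangle=|v|_\kappa$.

For example, the cumulants of the uniform distribution on a cube are diagonal. In that case $|\cdot|_\kappa$ is a multiple of the $\ell_\infty$ norm and $\mathcal B$ is an $\ell_1$ ball.

> **Algorithm 1: CURE, with parameters $p,R,\delta$.**
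> 1. For each label, each participating client sends the sums, over its examples with that label, of all monomials of degree at most $p$.
> 2. The server adds the messages and keeps the more frequent label. It computes $\hat m$, $\hat\Sigma$ and $\kappa_3,\dots,\kappa_p$.
> 3. The server finds $\hat u\in R\mathcal B$ that minimizes, up to additive error $\delta$,
> $$\hat{\mathcal L}(u)=\frac1n\sum_{(x,y)\in T}\max\{0,\,-y(1+\langle u,\tilde x\rangle)\}.$$
> 4. The output is $h_{\hat u}$.

The server needs only the sum of the messages. Step 3 is a semidefinite program of size $n\,d^{O(p)}$. The analysis uses two assumptions, with known constants $b,\psi\ge1$.

**Assumption 1 (Bounded Marginal Densities).** For every unit vector $a$, the variable $\langle a,X\rangle$ has a density bounded by $b$.

**Assumption 2 (Poincaré Inequality).** For every locally Lipschitz $\varphi$, we have $\operatorname{Var}\varphi(X)\le\psi^2\,\mathbb E\|\nabla\varphi(X)\|^2$.

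Both hold with dimension-free constants for products of one-dimensional log-concave laws and for well-conditioned strongly log-concave laws. They are preserved by invertible affine maps. Up to constants, they are also preserved when the density is multiplied by any function bounded above and away from zero, so $\mu$ need not be log-concave.

**Theorem 3 (Guarantee for CURE).** *There are an even $p=\operatorname{poly}(b\psi/(\omega\epsilon))$ and numbers $R,\delta,C_1$, depending only on $(\epsilon,\omega,b,\psi)$, with the following property. CURE achieves accuracy $\epsilon$ on all distributions satisfying Assumptions 1 and 2 whenever*
$$
n\ge C_1\log d\qquad\text{and}\qquad N\ge C_1d^{2p}.
$$

For fixed parameters, the running time and communication are polynomial in $d$. The cube satisfies both assumptions, so the order $\log d$ is optimal by Theorem 2.

Theorem 3 follows from the next result. It says that $R\mathcal B$ nearly contains every consistent halfspace, yet has the Rademacher complexity of an $\ell_1$ ball.

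**Theorem 4 (Structure of Large Subsamples).** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. There are an even $p=\operatorname{poly}(b\psi/(\omega\delta))$ and numbers $R,C_2$, depending only on $(\delta,\omega,b,\psi)$, such that the following holds if $N\ge C_2d^{2p}$. With probability at least $0.98$ over $S$, for every set $Z$ of at least $\omega N/2$ of its feature vectors:*

*(a) every $v\in K$ is within Euclidean distance $\delta$ of $R\mathcal B$;*

*(b) for $n\ge C_2\log d$ fresh points $x_i\sim\mu$ and independent uniform signs $\xi_i$,*
$$
\mathbb E\Big|\sum_{i=1}^n\xi_i\tilde x_i\Big|_\kappa\le C_2\sqrt{n\log d}.
$$

*Proof Sketch.* The Poincaré inequality bounds every matrix flattening of every cumulant, independently of $d$. Selection destroys the Poincaré inequality, but we show that it preserves these bounds. Matrix concentration then gives (b).

For (a), let $u$ be the projection of $v$ onto $R\mathcal B$. The first $p$ moments of $\langle v,\tilde x\rangle$ nearly match those of $\langle u,\tilde x\rangle$ plus an independent Gaussian of variance at least $\|v-u\|^2$. But $\langle v,\tilde x\rangle\ge-1$ on $Z$, so this variance must be small. ∎

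**Remark 2.** Theorem 3 is sharp only in $d$. Our $C_1$ is exponentially large in a power of $1/\epsilon$, and we have not optimized $p$. Theorem 1 is sharp in both $d$ and $\epsilon$, but we do not give an efficient implementation of its learner.

## 5 Conclusion

For halfspaces under log-concave features, the auxiliary dataset needed to correct arbitrary incomplete participation has size $\Theta(\log d/\epsilon^3)$, for fixed $\omega$ and in the range of Theorem 2. Under a Poincaré inequality and bounded marginal densities, one round of aggregated moments and a convex program attain the logarithmic dependence on $d$. The optimal client sample size, the optimal dependence on $\omega$, and an efficient algorithm with the optimal dependence on $\epsilon$ are not settled here.

## Appendix A: Proofs

Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines. Logarithms are natural, and $G\sim N(0,I_d)$.

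### A.1 Preliminaries

We use the following known results.

**(F1)** Marginals of log-concave laws are log-concave, as are their restrictions to convex sets of positive mass. An isotropic log-concave density is at most $1$ on $\mathbb R$ (Lovász and Vempala, 2007) and at most $Ce^{-c\|z\|}$ on $\mathbb R^2$ (Kim and Samworth, 2016). In particular, a log-concave $\mu$ satisfies Assumption 1 with $b=1$ and has $\mathbb E\|X\|^4\le Cd^2$.

**(F2)** If $a_1,\dots,a_L$ have pairwise distances at least $r$, then $\mathbb E\max_j\langle a_j,G\rangle\ge cr\sqrt{\log L}$ (Sudakov minoration; see Vershynin, 2018).

**(F3)** If $Y$ is isotropic and log-concave in $\mathbb R^d$, and $\Phi:\mathbb R^d\to[0,\infty)$ is convex and positively homogeneous, then $\mathbb E\Phi(G)\le C\sqrt{\log d}\;\mathbb E\Phi(Y)$ (Bizeul, 2026, Theorem 1.2). Only Theorem 1 uses this fact. The earlier form of Bizeul and Klartag (2025) would give $\log^2 d$ in its server bound.

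**(F4)** For a class of sets of VC dimension $D$ and $N\ge CD/\eta^2$, all empirical frequencies are within $\eta$ of their probabilities, with probability at least $0.995$ (Vershynin, 2018). Intersections of $L$ halfspaces have VC dimension $O(dL\log 2L)$ (Blumer et al., 1989).

Put $\alpha=\omega/2$ and $V=100\,b\,\omega^{-3/2}$, so that $V\ge\max\{b,2/\alpha\}$. Let $\bar X$ and $C_Z$ be the mean and covariance of $X$ over $Z$. Then
$$
\tilde x=W(X-\bar X),\qquad W=\hat\Sigma^{-1/2}\Sigma^{1/2},\qquad W^\top W=C_Z^{-1}.
$$

**Lemma 1 (Whitening).** *Suppose Assumption 1 holds and $N\ge C(\mathbb E\|X\|^4+d/\omega^2)$. With probability at least $0.99$, for every $Z$ with $|Z|\ge\alpha N$, the matrix $\hat\Sigma$ is invertible and, for all $v\in K$,*
$$
\max\big\{\|W\|_{\rm op},\ \|W^{-1}\|_{\rm op},\ 1+\|\bar X\|,\ \|W^\top v\|,\ \|v\|\big\}\le V .
$$

*Proof.* We have $\mathbb E\|\frac1N\sum_iX_iX_i^\top-I\|_F^2\le\mathbb E\|X\|^4/N$. Hence $\frac1N\sum_iX_iX_i^\top\preceq2I$ with probability at least $0.995$. This gives $C_Z+\bar X\bar X^\top\preceq(2/\alpha)I$.

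In isotropic coordinates, a slab of width $\alpha/(4b)$ has mass at most $\alpha/4$. By (F4), with probability at least $0.995$, every such slab contains at most $\alpha N/2$ sample points. So in every direction, at least half of $Z$ is at distance at least $\alpha/(8b)$ from its mean. Thus $C_Z\succeq\alpha^2I/(128b^2)$. This proves the first three bounds.

For nonzero $v\in K$, the function $1+\langle W^\top v,X-\bar X\rangle$ is nonnegative on $Z$ and has mean $1$ there. By Markov's inequality, three quarters of $Z$ lie in a slab of width $4/\|W^\top v\|$. This width must exceed $\alpha/(4b)$. Therefore $\|W^\top v\|\le16b/\alpha\le V$ and $\|v\|\le\sqrt{2/\alpha}\cdot16b/\alpha\le V$. ∎

### A.2 Proof of Theorem 1

Take $b=1$, $\delta=c_0\epsilon/V^3$ and $L=\lceil\exp(C_0V^8\delta^{-2}\log d)\rceil$, where $c_0$ is small and $C_0$ is large. The learner picks a maximal $\delta$-separated set $U\subseteq K$ using only $\mathcal F(S)$. It outputs the $h_u$, $u\in U$, with the fewest errors on $T$.

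For a suitable $C_\omega$ we have $N\ge Cd^2L^2/\omega^2$. So with probability at least $0.98$, Lemma 1 holds and, by (F4), every intersection of $L$ halfspaces containing $\alpha N$ sample points has mass at least $\alpha/2\ge1/V$. We work on this event.

**Step 1: $|U|<L$.** Suppose $v_1,\dots,v_L\in K$ are $\delta$-separated. The vectors $a_j=W^\top v_j$ have norms at most $V$ and are $(\delta/V)$-separated. The polyhedron
$$
\{z:\ 1+\langle a_j,z-\bar X\rangle\ge0\ \text{ for all }j\}
$$
contains $Z$ in isotropic coordinates, so it has mass at least $1/V$.

Let $Y$ be $X$ conditioned on this polyhedron. Then $Y$ is log-concave and $\|\mathbb EY\|\le\sqrt V$. Its one-dimensional marginals have densities at most $V$, so its covariance satisfies $\Sigma_Y\succeq I/(12V^2)$.

Set $\Phi(z)=\max\{0,\max_j\langle-a_j,z\rangle\}$. Almost surely,
$$
\Phi(Y-\mathbb EY)\le1+V\|\mathbb EY-\bar X\|\le3V^2 .
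$$
Apply (F3) to $\Sigma_Y^{-1/2}(Y-\mathbb EY)$ and the function $\Phi(\Sigma_Y^{1/2}\cdot)$, and apply (F2) to the vectors $-\Sigma_Y^{1/2}a_j$. We obtain
$$
\frac{c\,\delta}{V^2}\sqrt{\log L}\le\mathbb E\Phi(\Sigma_Y^{1/2}G)\le CV^2\sqrt{\log d}.
$$
This is a contradiction if $C_0$ is large.

**Step 2: $U$ contains a good classifier.** By maximality, some $u\in U$ has $\|u-v^*\|\le\delta$. Put $a=W^\top v^*$ and $e=W^\top(u-v^*)$, so that $\|e\|\le V\delta$. An error of $h_u$ implies
$$
|1+\langle a,X-\bar X\rangle|\le|\langle e,X-\bar X\rangle|. \tag{1}
$$
This event depends only on the projection $\Pi X$ onto a plane containing $a$ and $e$. For an integer $j\ge1$, consider the annulus $j-1\le\|\Pi X\|<j$. On it, $\|\Pi(X-\bar X)\|\le jV$.

Suppose first that $jV\|e\|\le1/2$. If (1) holds somewhere on the annulus, then $\|a\|\ge1/(2jV)$. All such points then lie in a strip of width $2jV\|e\|/\|a\|\le4j^2V^2\|e\|$, so they have area at most $8j^3V^2\|e\|$. If instead $jV\|e\|>1/2$, the whole annulus satisfies this area bound. By (F1),
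$$
\mathcal R(h_u)\le\sum_{j\ge1}C\exp(-cj)\,j^3V^2\|e\|\le CV^3\delta\le\epsilon/4 .
$$

**Step 3: Selection.** The sample $T$ is independent of $U$. By Chernoff bounds, except with probability $L\exp(-cn\epsilon)$, the classifier from Step 2 has empirical error below $\epsilon/2$, and every member with error above $\epsilon$ has empirical error above $\epsilon/2$. This failure probability is at most $0.01$ when $n\ge CV^{14}\log d/\epsilon^3$. ∎

### A.3 Proof of Theorem 2

A binomial variable with an integer mean has that mean as a median. So for any set of mass at least $\omega$, at least $\omega N$ client examples fall in it with probability at least $1/2$. We use this here and in A.4.

Let $k=\lfloor(\rho/(17\epsilon))^2\rfloor$, $r=\rho/\sqrt k$ and $J=\lfloor(d-1)/k\rfloor$. Then $1\le k\le\sqrt d/289$, $r\ge17\epsilon$ and $J\ge\sqrt d\ge16$. Among the coordinates other than $x_1$, choose $k$ disjoint blocks $(x_{j,1},\dots,x_{j,J})$. For $\sigma$ uniform in $[J]^k$, let
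$$
f_\sigma(x)=\operatorname{sign}\Big(x_1+\frac\rho k\sum_{j=1}^kx_{j,\sigma_j}\Big).
$$

**Client data.** The process keeps the $\omega N$ examples with the largest $|x_1|$. With probability at least $1/2$, all of them have $|x_1|>\rho$ and hence label $\operatorname{sign}(x_1)$. Conditionally on this event, the client data are independent of $(\sigma,T)$, whose law is unchanged.

**Separation.** If $\sigma$ and $\sigma'$ differ in $H$ places, then for independent uniform $U_i\in[-1,1]$,
$$
\mu(f_\sigma\ne f_{\sigma'})=\frac{\rho}{2k}\,\mathbb E\Big|\sum_{i=1}^{2H}U_i\Big|\ge\frac{\rho\sqrt H}{4k}.
$$
Here we applied Jensen's inequality to the magnitudes $|U_i|$, and Khintchine's inequality with constant $1/\sqrt2$ to their signs. Let $f_{\hat\sigma}$ be the target nearest to $\hat h$. If $\hat\sigma$ and $\sigma$ differ in at least $k/4$ places, the triangle inequality gives $\mathcal R(\hat h)\ge r/16>\epsilon$.

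**Server data.** Given $x_1=t$, Hoeffding's inequality shows that the label differs from $\operatorname{sign}(t)$ with probability at most $\exp(-t^2/(2r^2))$. The binary entropy of $q$ is at most $2\sqrt q$. Since the features are independent of $\sigma$,
$$
I(\sigma;T)\le n\,\mathrm{Ent}(y\mid x_1)\le n\int_0^12e^{-t^2/(4r^2)}\,dt\le4nr .
$$

At most $2^kJ^{k/4}\le J^{k/2}$ strings differ from a given one in fewer than $k/4$ places. By the distance form of Fano's inequality (Duchi and Wainwright, 2013), $\hat\sigma$ and $\sigma$ differ in at least $k/4$ places with conditional probability at least
$$
1-\frac{4nr+\log2}{(k/2)\log J}.
$$
This is at least $1/4$ if $n\le k\log J/(32r)$. In that case the learner fails with probability at least $1/8$ on some target. Finally, $k\log J/(32r)\ge c\rho^2\log d/\epsilon^3$. ∎

### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $f=\operatorname{sign}(x_1)$. Choose $r>0$ such that $A=\{|x_1|>r(1+|x_2|)\}$ has mass at least $\omega$. The process keeps only examples from $A$ when it can, which happens with probability at least $1/2$.

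Let $z\in\mathbb R^n$ hold the second coordinates of the server's examples. Let $\Xi\in\mathbb R^{n\times(d-2)}$ hold their coordinates $3,\dots,d$. Set
$$
\Delta=-\Xi^\top(\Xi\Xi^\top)^{-1}z,\qquad w=(1,\,r,\,r\Delta).
$$
Then $\langle w,x\rangle=x_1$ on $T$.

The inverse Wishart formula gives $\mathbb E\|\Delta\|^2=n/(d-n-3)$. So for small $c$, we have $\|\Delta\|^2\le1/(2\log(20N))$ with probability at least $0.9$. Since $\Delta$ is independent of $S$, all client examples then satisfy $|\langle\Delta,x_{3:d}\rangle|\le1$ with probability at least $0.9$.

All three events hold with probability at least $0.3$. On them, $w$ classifies $\mathcal F(S)\cup T$ correctly, while its generalization error is at least $\arctan(r)/\pi$. ∎

*Proof of Proposition 2.* Let $\gamma=N(0,I_d)$, and choose $s\in(0,1]$ with $\gamma(|x_1|>s)\ge(1+s)\omega$. Let $\nu$ be the measure on labeled examples obtained by restricting $\gamma/(1+s)$ to $\{|x_1|>s\}$ and using the label $\operatorname{sign}(x_1)$.

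For a unit vector $v\perp e_1$, let $\mu_v$ be $\gamma$ stretched by the factor $1+s$ along $v$. Then
$$
\frac{d\mu_v}{d\gamma}(x)=\frac{\exp(a\langle v,x\rangle^2)}{1+s},\qquad a=\frac{1-(1+s)^{-2}}2>0 .
$$
Choose $r\in(0,1]$ with $\exp(as^2/r^2)\ge1/\eta$, and let $f_v=\operatorname{sign}(x_1+r\langle v,x\rangle)$. Flip labels with probability $\eta$ where $f_v\ne\operatorname{sign}(x_1)$, and nowhere else. Call the resulting law $P_v$.

If $|x_1|>s$ and $f_v\ne\operatorname{sign}(x_1)$, then $|\langle v,x\rangle|\ge s/r$. Hence $\nu\le P_v$. The process marks each example with probability $d\nu/dP_v$, and keeps the first $\omega N$ marked examples if there are that many. This event has probability at least $1/2$. Neither its probability nor the law of the kept data on it depends on $v$.

Take $v$ uniform in a $1/2$-separated set of $e^{\Omega(d)}$ such vectors. Distinct targets satisfy $\gamma(f_v\ne f_{v'})\ge r/9$. Each $P_v$ has Kullback–Leibler divergence at most $2$ from $\gamma$ with uniform labels, so $I(v;T)\le2n$. For small $c$, $d\ge1/c$ and $n\le cd$, Fano's inequality gives $\gamma(\hat h\ne f_v)\ge r/18$ with conditional probability at least $1/2$. Since $\mu_v\ge\gamma/2$, the error is at least $r/36$ with probability at least $1/4$. ∎

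### A.5 Proof of Theorem 4

Under Assumption 2, each moment of a coordinate of $X$ is bounded in terms of $\psi$ and its order (Gromov and Milman, 1983). Define symmetric tensors $A_t(z)$, the Appell polynomials of $X$, by the formal expansion
$$
E_\theta(z):=\frac{e^{\langle\theta,z\rangle}}{\mathbb Ee^{\langle\theta,X\rangle}}=\sum_{t\ge0}\langle A_t(z),\theta^{\otimes t}\rangle .
$$
Then $A_0=1$ and $\mathbb EA_t(X)=0$ for $t\ge1$. Since $\partial_iE_\theta=\theta_iE_\theta$, every symmetric $M$ satisfies $\partial_i\langle A_t,M\rangle=\langle A_{t-1},M(e_i,\cdot)\rangle$. Assumption 2 and induction on $t$ give
$$
\mathbb E\langle A_t(X),M\rangle^2\le\psi^{2t}\|M\|_F^2 . \tag{2}
$$
This extends to all $M$ by symmetrization.

A *flattening* of an order-$m$ tensor is its arrangement as a $d^s\times d^t$ matrix, where $s+t=m$ and $s,t\ge1$.

**Lemma 2 (Cumulant Bounds Survive Selection).** *Let $\zeta\ge1$. Let $D$ be a probability measure with finite moments such that $\mathbb E_D\langle A_t,M\rangle^2\le\zeta\psi^{2t}\|M\|_F^2$ for all $t\le p$ and all $M$. Then for $2\le m\le p$, every flattening of the order-$m$ cumulant of $D$ has operator norm at most $m!\,(4\zeta\psi)^m$.*

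*Proof.* View each $A_t$ as a vector, and write
$$
Q(\theta,\phi)=\mathbb E_D[E_\theta E_\phi]=\sum_{s,t\ge0}\langle\theta^{\otimes s},Q_{s,t}\,\phi^{\otimes t}\rangle,\qquad Q_{s,t}=\mathbb E_D[A_sA_t^\top].
$$
Then $Q_{0,0}=1$. By Cauchy–Schwarz, $\|Q_{s,t}\|_{\rm op}\le\zeta\psi^{s+t}$ for $s,t\le p$.

Let $\Lambda_D$ and $\Lambda_X$ be the cumulant generating series of $D$ and $X$. Then
$$
\log Q(\theta,\phi)=\Lambda_D(\theta+\phi)-\Lambda_X(\theta)-\Lambda_X(\phi).
$$
Fix $s,t\ge1$ with $s+t=m$. The last two terms contribute nothing in bidegree $(s,t)$. So this part of $\log Q$ is $\langle\theta^{\otimes s},F\phi^{\otimes t}\rangle/(s!\,t!)$, where $F$ is the flattening to be bounded.

Expanding $\log Q=\sum_{j\ge1}(-1)^{j-1}(Q-1)^j/j$ shows that the same part is represented by the matrix
$$
F'=\sum_{j=1}^m\frac{(-1)^{j-1}}j\sum Q_{s_1,t_1}\otimes\dots\otimes Q_{s_j,t_j}.
$$
The inner sum is over sequences of nonzero pairs $(s_i,t_i)$ with total $(s,t)$.

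There are at most $4^m$ terms in all. Indeed, $m$ has at most $2^m$ compositions, and a part $m_i$ splits into a pair in $m_i+1\le2^{m_i}$ ways. Each term has norm at most $(\zeta\psi)^m$. Tensor powers span the symmetric tensors, so $F/(s!\,t!)$ is the compression of $F'$ to the symmetric subspaces. The bound follows from $s!\,t!\le m!$. ∎

We also use the following bound on a sum over set partitions $\pi$ of $[k]$:
$$
\sum_\pi\prod_{I\in\pi}|I|!\le k!\,2^k. \tag{3}
$$
It holds because every partition with an ordering of each block arises by cutting a permutation into intervals.

**Parameters and the good event.** Set $\Gamma=4V^2\psi$ and $\lambda=11V^2/\delta^2$. Let $p$ be the least even integer with $p\ge6\Gamma V\lambda^2$, and set $B=p!\,\Gamma^p$.

Each entry of $A_t$ is a polynomial of degree at most $t$ in at most $t$ coordinates. Its coefficients are fixed polynomials in the joint moments of those coordinates. Hence $\mathbb E\|A_t(X)\|_F^4\le C(p,\psi)\,d^{2t}$ for $t\le p$.

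By Chebyshev's inequality, if $C_2$ is large, then with probability at least $0.99$ each matrix $\frac1N\sum_iA_t(X_i)A_t(X_i)^\top$, $t\le p$, is within $1$ of its mean in Frobenius norm. We intersect this event with that of Lemma 1.

By (2), the uniform measure on any $Z$ with $|Z|\ge\alpha N$ now satisfies the hypothesis of Lemma 2 in isotropic coordinates, with $\zeta=2/\alpha\le V$. Translation does not change cumulants of order at least $2$, and $\|W\|_{\rm op}\le V$. Therefore
$$
\text{every flattening of }\kappa_m\text{ has norm at most }m!\,\Gamma^m\le B\qquad(2\le m\le p). \tag{4}
$$

**Proof of (a).** Let $v\in K$, and let $u$ be its Euclidean projection onto $R\mathcal B$, with $R$ to be fixed below. The optimality condition for the projection gives
$$
R\,|v-u|_\kappa=\max_{z\in R\mathcal B}\langle v-u,z\rangle=\langle v-u,u\rangle .
$$
In particular $\langle v-u,u\rangle\ge0$. Thus $\|u\|\le\|v\|\le V$, and $\beta=(\|v\|^2-\|u\|^2)^{1/2}$ satisfies
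$$
\beta\ge\|v-u\|,\qquad |v-u|_\kappa\le V^2/R .
$$

For $x$ uniform on $Z$ and an independent $g\sim N(0,1)$, consider
$$
Y=1+\langle v,\tilde x\rangle,\qquad Y'=1+\langle u,\tilde x\rangle+\beta g .
$$
Both have mean $1$ and variance $\|v\|^2$. For $3\le m\le p$, their order-$m$ cumulants differ by
$$
\Big|\sum_{i=0}^{m-1}\big\langle\kappa_m,\ (v-u)\otimes v^{\otimes i}\otimes u^{\otimes(m-1-i)}\big\rangle\Big|\le mV^{m-1}|v-u|_\kappa\le\frac{pV^{p+1}}R .
$$
By (4), both order-$m$ cumulants are at most $m!\,(\Gamma V)^m$ in absolute value, for every $1\le m\le p$.

We compare the two variables using the polynomial
$$
q(y)=\sum_{0\le j<p/2}\frac{(-\lambda^2y)^j}{(2j)!}.
$$
The expectation of $q^2$ is a fixed polynomial in the first $p$ cumulants, so it is Lipschitz on the bounded range above. We can therefore fix $R$, depending only on $(\delta,V,\psi)$, so that
$$
|\mathbb Eq(Y)^2-\mathbb Eq(Y')^2|\le1. \tag{5}
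$$

For $y\ge0$, Taylor's theorem gives $|q(y)-\cos(\lambda\sqrt y)|\le\lambda^py^{p/2}/p!$. We have $Y\ge0$ because $v\in K$. The moment–cumulant formula and (3) give $\mathbb EY^p\le p!\,(2\Gamma V)^p$. Using $p!\ge(p/e)^p$, we get
$$
\mathbb Eq(Y)^2\le2+\frac{2\,(2\Gamma V\lambda^2)^p}{p!}\le4 .
$$

For $y\le-1$, all terms of $q$ are positive. Since $p\ge2e\lambda$, the tail $\sum_{i\ge p}\lambda^i/i!$ is at most $1$. Hence $q(y)\ge\cosh\lambda-1\ge e^\lambda/4$.

Now suppose $\beta\ge\delta$. By Chebyshev's inequality, $\langle u,\tilde x\rangle\le2V$ with probability at least $3/4$. Independently, $\beta g\le-4V$ with probability at least $\exp(-16V^2/\delta^2)$. Together these events imply $Y'\le-1$, so
$$
\mathbb Eq(Y')^2\ge\frac3{64}\exp\Big(2\lambda-\frac{16V^2}{\delta^2}\Big)\ge\frac{3e^6}{64}>5 .
$$
This contradicts (5). Therefore $\|v-u\|\le\beta<\delta$.

**Proof of (b).** Let $H(v)$ be the block-diagonal symmetric matrix with blocks
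$$
\begin{pmatrix}0&\kappa_m[v]\\ \kappa_m[v]^\top&0\end{pmatrix},\qquad3\le m\le p .
$$
It is linear in $v$, its size is at most $d^{2p}$, and $\lambda_{\max}(H(v))=|v|_\kappa$.

The matrix $\sum_jH(e_j)^2$ is block diagonal. Its blocks are Gram matrices of the $d\times d^{m-1}$ and $d^2\times d^{m-2}$ flattenings of $\kappa_m$. By (4), its norm is at most $B^2$.

Put $H_j=H(We_j)$ and $\tau=VB$. For every vector $z$,
$$
\sum_j\|H_jz\|^2\le\|W\|_{\rm op}^2\sum_j\|H(e_j)z\|^2\le\tau^2\|z\|^2 .
$$
So the map $\mathsf C:z\mapsto\sum_je_j\otimes H_jz$ and its adjoint $\mathsf C^*:e_j\otimes z\mapsto H_jz$ have norm at most $\tau$.

Let $\kappa^X_m$ denote the cumulants of $X$. By (2) and Lemma 2 with $\zeta=1$, their flattenings have norm at most $m!\,(4\psi)^m$ for every $m\ge2$. The moment–cumulant formula gives
$$
\mathbb E\,H(WX)^k=\sum_\pi\ \sum_{j_1,\dots,j_k}\ \prod_{I\in\pi}\big(\kappa^X_{|I|}\big)_{(j_i)_{i\in I}}\ H_{j_1}\cdots H_{j_k}.
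$$
Since $X$ is centered, only partitions without singletons contribute.

Fix such a partition. We write its term as a composition of linear maps, reading the positions from right to left.

- At a position that is not the leftmost of its block, apply $\mathsf C$. This stores the index in a new tensor factor.
- At the leftmost position of a block $I$, apply the $d\times d^{|I|-1}$ flattening of $\kappa^X_{|I|}$ to the factors stored for $I$. Then apply $\mathsf C^*$.

Each map acts as the identity on the other stored factors. The term therefore has norm at most $\tau^k\prod_{I\in\pi}|I|!\,(4\psi)^{|I|}$. By (3),
$$
\|\mathbb E\,H(WX)^k\|_{\rm op}\le k!\,(8\psi\tau)^k .
$$

Let $\xi$ be a uniform sign, let $0<s\le1/2$, and set $t=s/(8\psi\tau)$. Summing the even terms of the exponential series gives
$$
\|\mathbb E\exp(t\xi H(WX))\|_{\rm op}\le(1-s^2)^{-1}\le e^{2s^2}.
$$
Applying the Golden–Thompson inequality once per summand, as in Ahlswede and Winter (2002), yields
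$$
\mathbb E\operatorname{tr}\exp\Big(t\sum_{i=1}^n\xi_iH(WX_i)\Big)\le d^{2p}e^{2ns^2}.
$$
For $n\ge8p\log d$, take $s=\sqrt{2p\log d/n}$. Jensen's inequality gives
$$
\mathbb E\Big|\sum_i\xi_iWX_i\Big|_\kappa\le24\,\psi\tau\sqrt{2pn\log d}.
$$
Finally, $\tilde x_i=WX_i-W\bar X$, and (4) gives $|W\bar X|_\kappa\le BV^2$. The shift therefore adds at most $BV^2\sqrt n$. ∎

### A.6 Proof of Theorem 3

Take $\delta=\epsilon^3/(10^5V^6)$, and take $p$ and $R$ from Theorem 4. Condition on client data in the good event of A.5, which includes the conclusion of Lemma 1. Let $\mathcal L(u)=\mathbb E_T\hat{\mathcal L}(u)$.

**The loss is small.** By Theorem 4(a), some $u^*\in R\mathcal B$ has $\|u^*-v^*\|\le\delta$. Since $\mathcal L(v^*)=0$,
$$
\mathcal L(u^*)\le\mathbb E_\mu|\langle u^*-v^*,\tilde x\rangle|\le V^2\delta .
$$
The loss is $1$-Lipschitz in $\langle u,\tilde x\rangle$. By symmetrization, the contraction principle and Theorem 4(b),
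$$
\mathbb E\sup_{u\in R\mathcal B}\big(\mathcal L(u)-\hat{\mathcal L}(u)\big)\le\frac{2R}n\,\mathbb E\Big|\sum_i\xi_i\tilde x_i\Big|_\kappa\le2RC_2\sqrt{\frac{\log d}n}\le\delta
$$
when $C_1$ is large. Hence $\mathbb E\mathcal L(\hat u)\le\mathcal L(u^*)+2\delta\le3V^2\delta$. By Markov's inequality, $\mathcal L(\hat u)\le300V^2\delta$ with probability at least $0.99$.

**Small loss implies small error.** Let $u\in\mathbb R^d$, $a=W^\top u$ and $0<s\le1/2$. If $a\ne0$, then
$$
\mu\big(|1+\langle u,\tilde x\rangle|\le s\big)\le\min\Big\{\frac{2Vs}{\|a\|},\ 4V^2\|a\|^2\Big\}\le(2Vs)^{2/3}(4V^2)^{1/3}\le3V^2\sqrt s .
$$
The first term in the minimum comes from Assumption 1. The second comes from Chebyshev's inequality, since the event forces $|\langle a,X-\bar X\rangle|\ge1/2$. If $a=0$, the event is empty.

Any error outside this event incurs loss greater than $s$. Taking $s=(\epsilon/(6V^2))^2$, we conclude that
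$$
\mathcal R(h_{\hat u})\le3V^2\sqrt s+\frac{\mathcal L(\hat u)}s\le\frac\epsilon2+\frac{10800\,V^6\delta}{\epsilon^2}<\epsilon .
$$
The total failure probability is at most $0.03<1/20$. ∎
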